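# A Dimension Threshold for Model Checking in Modal Team Logics with Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider team semantics on finite Kripke models whose states carry attributes with values in an infinite set. The base logic has intuitionistic disjunction, constancy atoms, and atoms saying that an attribute determines the truth value of a formula. We extend it by finitely many downward closed, permutation invariant atoms, which may be applied to several argument tuples at once. We classify all such extensions whose atoms have finite lower dimension and upper dimension $2^{o(N^2)}$ over $N$ values. If every upper dimension is $2^{O(N)}$, then model checking for each fixed formula is in P or NP-complete, and entailment is decidable. Otherwise some upper dimension is $N^{\Omega(N)}$, every nontrivial problem in NP is polynomial-time equivalent to model checking for a fixed formula, and entailment is undecidable. We also show that coherence of quantifier-free dependence logic formulas is undecidable.

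## 1 Introduction

A functional dependence is a property of a collection of objects. Team semantics accordingly evaluates formulas on sets of states, called teams. When truth is inherited by subteams, a formula can be described either by the minimal teams that falsify it or by the maximal teams that satisfy it. Hella, Luosto, Sano and Virtema [15] turned these descriptions into invariants for an extension of Väänänen's modal dependence logic [20]. The *lower dimension* bounds the size of the minimal falsifying teams, and the *upper dimension* bounds the number of maximal satisfying teams. They used the second invariant to prove a succinctness theorem, and suggested that the first should be useful in the study of model checking.

In their logic, dependences hold between truth values, and every fixed formula can be checked in polynomial time. This changes when attributes take unboundedly many values, as they do in databases. Jarmo Kontinen [17] showed that quantifier-free formulas of dependence logic with finite lower dimension, called *coherent* formulas, have first-order definable model checking problems. He also showed that a disjunction of three dependence atoms can be NP-complete. Further fragments were analysed in [11], and disjunctions of two atoms were classified in [14]. Barlag et al. [2] proved the converse of Kontinen's first result over arbitrary structures, and left open whether coherence of quantifier-free formulas is decidable. Upper dimension was developed by Hella, Luosto and Väänänen [16], who treat it as a function of the number $N$ of available values and use its growth to prove inexpressibility results.

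In this paper we show that, over a wide range of atoms, the two dimensions together decide whether a logic has a complexity dichotomy. Our base logic is modal logic with attributes, intuitionistic disjunction and two elementary dependence atoms. We add any finite set of downward closed, permutation invariant atoms of finite lower dimension and upper dimension $2^{o(N^2)}$. An atom may be applied to several argument tuples at once. There are then only two possibilities.

In the first case all upper dimensions are $2^{O(N)}$. The model checking problem of every fixed formula is then in P or NP-complete. Entailment is decidable, and so is the question whether a formula has lower dimension at most a given number.

In the second case some upper dimension is $N^{\Omega(N)}$. Fixed formulas then realize every nontrivial polynomial-time degree in NP, and both decision problems are undecidable. So, unless P = NP, a logic in this range has the dichotomy exactly when its atoms have at most exponential upper dimension. A variant of the construction for the second case answers the question of Barlag et al.

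The classification rests on a structure theorem. An atom of finite lower dimension can simulate a matching, or has $2^{\Omega(N^2)}$ maximal members, or is described by finitely many colouring rules.

Several ideas come from elsewhere. The contrast between the two cases is modelled on the results of Feder and Vardi [13] for monotone monadic SNP without and with inequality. The closest dichotomy is that of Bodirsky and Mottet [5] for reducts of unary structures, and Lemma 4.2 is an elementary form of the canonical function method used there. Modal operators produce constraints of unbounded arity, similar to the automatic constraints of [7], and we handle them with a tree version of Conway's factors [10]. Our notion of freeness is a finite counterpart of the trivial algebraic closure studied by Cherlin, Shelah and Shi [9]. The polynomial-time algorithms rely on the theorem of Bulatov and Zhuk [6, 21].

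## 2 Background

In this section we define the logics and the two dimensions, and state the facts about constraint satisfaction that we need.

### 2.1 Modal logics with attributes

A *model* is a finite Kripke model $K=(W,R,V)$ in which each state $w$ also assigns a *value* $w(x)\in\mathbb N$ to each of finitely many *attributes* $x$. The formulas of $\mathcal{ML}$ are built from the literals $\top,\bot,p,\neg p,x=y,x\ne y$ by $\wedge,\vee,\Diamond,\Box$. They have their usual meaning at a state. We write $\neg\alpha$ for the negation of $\alpha$ in negation normal form.

**Definition 2.1.** A *relation* of sort $(r,s)$ is a finite set $G\subseteq\mathbb N^r\times\{0,1\}^s$. The set of values in its first $r$ coordinates is $\operatorname{val}(G)$. An *atom* of sort $(r,s)$ is a nonempty family $D$ of such relations that is closed under subsets and under permutations of the values.

An *argument* for $D$ is a list $t=(x_1,\dots,x_r,\theta_1,\dots,\theta_s)$ of attributes and $\mathcal{ML}$-formulas. At a state $w$ it evaluates to a tuple $t(w)$.

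There are two *basic atoms*. Constancy, written ${=}(x)$, consists of the subsets of $\mathbb N$ with at most one element. The atom ${=}(x,\theta)$ consists of the finite partial functions from $\mathbb N$ to $\{0,1\}$.

**Definition 2.2.** Let $\mathcal D$ be a set of atoms. The logic $\mathcal L(\mathcal D)$ extends the syntax of $\mathcal{ML}$ by intuitionistic disjunction $\sqcup$ and by formulas $D(t_1;\dots;t_n)$, where $D$ is basic or in $\mathcal D$. A team $T\subseteq W$ satisfies a literal if all its states do. Furthermore:

- $K,T\models\varphi\wedge\psi$ iff $T$ satisfies both formulas.
- $K,T\models\varphi\sqcup\psi$ iff $T$ satisfies at least one of them.
- $K,T\models\varphi\vee\psi$ iff $T$ is the union of a team satisfying $\varphi$ and a team satisfying $\psi$.
- $K,T\models\Box\varphi$ iff the set $R[T]$ of successors of $T$ satisfies $\varphi$.
- $K,T\models\Diamond\varphi$ iff $\varphi$ holds in some subset of $R[T]$ containing a successor of each state of $T$.
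- $K,T\models D(t_1;\dots;t_n)$ iff $\{t_i(w)\mid w\in T,\ 1\le i\le n\}\in D$.

For example, ${=}((x,\top);(y,\bot))$ says that no value of $x$ is a value of $y$. We abbreviate it by $x\mid y$.

As usual, truth is downward closed, and a team satisfies an $\mathcal{ML}$-formula iff all its states do. We write $\|\varphi\|$ for the class of pairs $(K,T)$ satisfying $\varphi$, and $\mathrm{MC}(\varphi)$ for the membership problem of this class. It is in NP when the atoms can be recognized in polynomial time. We say that $\varphi$ *entails* $\psi$ if $\|\varphi\|\subseteq\|\psi\|$. Reductions are polynomial-time many-one reductions. A language is *nontrivial* if neither it nor its complement is empty.

### 2.2 Lower and upper dimension

**Definition 2.3.** The *lower dimension* $\dim(\varphi)$ of a formula is the supremum, over all models, of the sizes of the minimal teams falsifying it. Likewise, $\dim(D)$ is the supremum of the sizes of the minimal relations outside $D$. The *upper dimension* $\operatorname{Dim}_D(N)$ is the number of maximal elements of
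$$\{G\in D\mid \operatorname{val}(G)\subseteq\{1,\dots,N\}\}.$$

An atom of finite lower dimension has finitely many minimal non-members up to renaming, so it can be recognized in polynomial time.

Two members of $D$ are *incompatible* if their union is not in $D$. Incompatible members have different maximal extensions. Hence $m$ pairwise incompatible members using at most $N$ values in total show that $\operatorname{Dim}_D(N)\ge m$. Bounds written with $\Omega$ hold for all sufficiently large $N$.

**Example 2.4.** The basic atoms have upper dimensions $N$ and $2^N$. The dependence atom ${=}(x,y)$ consists of the finite partial functions on $\mathbb N$ and has upper dimension $N^N$. All three have lower dimension 2. The atoms of [15] have $r=0$ and constant upper dimension. Graphs without a cycle of length four form an atom of finite lower dimension. They have $O(N^{3/2})$ edges, so its upper dimension is $2^{o(N^2)}$.

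### 2.3 Constraint satisfaction

Let $\Gamma$ be a finite set of finitary relations on a finite set $C$. The problem $\mathrm{CSP}(\Gamma)$ asks whether a given conjunction of constraints from $\Gamma$ is satisfiable. An operation $f:C^p\to C$ *preserves* a relation if the relation is closed under coordinatewise application of $f$. The operation is *cyclic* if $p\ge2$ and $f(a_1,\dots,a_p)=f(a_2,\dots,a_p,a_1)$ always holds.

**Proposition 2.5.**

1. ([6, 21]) If a cyclic operation preserves all relations of $\Gamma$, then $\mathrm{CSP}(\Gamma)$ is in P.
2. ([3, 8]) If $p>|C|$ is prime and no cyclic operation of arity $p$ preserves them all, then $\mathrm{CSP}(\Gamma)$ is NP-complete.

We also use the sunflower lemma [12]: any sufficiently large family of sets of bounded size contains a prescribed number of sets whose pairwise intersections all equal one set, the *kernel*.

## 3 Atoms of finite lower dimension

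In this section we prove the structure theorem. Fix an atom $D$ of sort $(r,s)$ and an integer $d\ge2$ with $\dim(D)\le d$. A relation is *bad* if it is not in $D$, and *small* if it has at most $d$ tuples. Thus every bad relation contains a small bad one.

### 3.1 Free, acyclic and colourable atoms

Let $A\subseteq\mathbb N$ be finite. An *$A$-copy* of $G$ is its image under a permutation fixing $A$ pointwise. An *$A$-sum* of $G_1,\dots,G_n$ is a union of $A$-copies of them, no two of which share a value outside $A$. We call $G$ *$A$-repeatable* if every $A$-sum of copies of $G$ is in $D$. It suffices to test $d$ copies, because a small subrelation is covered by $d$ summands.

An *$A$-homomorphism* $h:F\to_A G$ is a map of values that fixes $A$ pointwise, sends other values outside $A$, is injective on the values of each tuple, and satisfies $h(F)\subseteq G$.

The *blow-up* $G^A$ is obtained by giving each value outside $A$ a fixed set of $rd$ clones, also outside $A$. Its tuples arise from those of $G$ by choosing one clone for each value outside $A$ in the tuple. Blow-up commutes with unions, and $G^A\to_A G$. If $F$ is small and $F\to_A G$, then $G^A$ contains an $A$-copy of $F$.

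Call $G$ *$A$-bad* if $G^A$ is bad. Equivalently, $F\to_A G$ for some small bad $F$. It follows that bad relations are $A$-bad, that $A$-badness passes forward along $A$-homomorphisms, and that every $A$-bad relation has a small $A$-bad subrelation.

The *incidence graph* of a relation joins each tuple to the values outside $A$ that occur in it. If this graph has no cycle, the relation is an *$A$-forest*.

**Definition 3.1.** The atom $D$ is *free* if, for all finite $A\subseteq B$, every $A$-repeatable relation is $B$-repeatable. It is *acyclic* if, for every finite $A$ and every $A$-bad $G$, there is a small $A$-bad $A$-forest $F\to_A G$.

A *palette* is a finite set $C$ of colours, a proper subset of which are declared *unique*. A *$C$-colouring* is a map $c:\mathbb N\to C$ taking each unique colour at most once. The *pattern* of a tuple under $c$ records its Boolean entries, the equalities between its values, and the colours of its values.

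**Definition 3.2.** The atom $D$ is *colourable* if there are finitely many palettes $C_i$ and sets of patterns $P_i$ with the following property: $G\in D$ iff, for some $i$ and some $C_i$-colouring, all patterns of $G$ lie in $P_i$.

Both basic atoms are colourable.

**Theorem 3.3.** *Let $D$ have finite lower dimension.*

1. *If $D$ is not acyclic, then $\operatorname{Dim}_D(N)=2^{\Omega(N^2)}$.*
2. *If $D$ is not free, then $\operatorname{Dim}_D(N)=N^{\Omega(N)}$.*
3. *If $D$ is free and acyclic, then it is colourable and $\operatorname{Dim}_D(N)=2^{O(N)}$.*

### 3.2 Two lemmas on freeness

**Lemma 3.4.** *If $D$ is free, there is $n_0$ such that every $G\in D$ fails to be $A$-bad for some $A$ with $|A|\le n_0$.*

*Proof.* We first show that an $A$-repeatable relation $H$ is not $A$-bad. Let $v\notin A$ be a value of $H$. Let $H^+$ be the union of $H$ and the relation obtained by replacing $v$ with a new value.

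An $A$-sum $S$ of $n$ copies of $H$ is $A$-repeatable. By freeness it is $B$-repeatable, where $B$ consists of $A$ and all values of $S$ except the $n$ copies of $v$. A $B$-sum of two copies of $S$ is an $A$-sum of $n$ copies of $H^+$. Thus $H^+$ is $A$-repeatable. Adding clones one at a time gives $H^A\in D$.

Now let $G\in D$. For each $h:F\to_\emptyset G$ with $F$ small and bad, let $m(h)$ be the set of values with at least two preimages. This set has at most $rd$ elements, and it is nonempty because $G\in D$. If $A$ meets every $m(h)$, then $G$ is not $A$-bad. The union of a maximal disjoint family of the sets $m(h)$ is such an $A$.

So if the lemma fails, there are members $G$ with arbitrarily many maps $h$ whose sets $m(h)$ are pairwise disjoint. We may assume that these maps have the same source $F$. By the sunflower lemma, we may assume that their value images form a sunflower with kernel $A$. By the pigeonhole principle, $d$ of them identify the same pairs of values and send the same values to each element of $A$.

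For these $d$ maps the sets $m(h)\cap A$ are equal, and hence empty. Their images form an $A$-sum of $d$ copies of one image $H$, so $H$ is $A$-repeatable. But after renaming $F$ we have $F\to_A H$. This contradicts the first part. ∎

**Lemma 3.5.** *If $D$ is not free, there are a relation $H$, a set $A\subseteq\operatorname{val}(H)$ and distinct values $a,b\in\operatorname{val}(H)\setminus A$ such that*

1. *$H$ is $A$-repeatable, and*
2. *whenever $A\cup\{a\}\subseteq B\subseteq\operatorname{val}(H)\setminus\{b\}$, a $B$-sum of two copies of $H$ is bad.*

*Proof.* Enlarging $A$ one value at a time, we find an $A$-repeatable $G$ that is not $(A\cup\{a\})$-repeatable. Necessarily $a\in\operatorname{val}(G)\setminus A$. Choose a minimal $E$ with
$$A\cup\{a\}\subseteq E\subseteq A\cup\operatorname{val}(G)$$
such that all $E$-sums of copies of $G$ are $A$-repeatable. The largest candidate qualifies and the smallest does not. We can therefore pick $b\in E\setminus(A\cup\{a\})$. Let $H_0$ be an $E$-sum of more than $d\,|A\cup\operatorname{val}(G)|$ copies of $G$.

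*Step 1.* A *conjugate* of $b$ in a relation $H$ is its image under an injective $A$-homomorphism $H_0\to_A H$ fixing $a$. We claim that the number of conjugates is bounded over all $A$-repeatable $H$.

Otherwise, the sunflower lemma and the pigeonhole principle give $d$ such embeddings into one $A$-repeatable $H$ that agree on a set $E'\subseteq E$ and have disjoint images on $E\setminus E'$. Here $A\cup\{a\}\subseteq E'$ and $b\notin E'$. For each embedding in turn, choose a summand of $H_0$ whose values outside $E$ are mapped away from all $d$ images of $E$ and from the earlier choices. There are enough summands to do this.

The chosen images form an $A$-copy of an $E'$-sum of $d$ copies of $G$. It lies in $H$, so it is $A$-repeatable. Since badness is witnessed by $d$ tuples, all $E'$-sums of copies of $G$ are $A$-repeatable. This contradicts the minimality of $E$.

*Step 2.* A *violation* of $H$ is a $B$-sum of two copies of $H$, where $A\cup\{a\}\subseteq B$ and $b\notin B$. We take the first copy to be $H$ itself. Start with $H=H_0$. As long as $H$ has an $A$-repeatable violation, replace $H$ by it. Each replacement keeps the old conjugates and adds a new one, the second copy of $b$. By Step 1 the process stops. Now $H$ is $A$-repeatable and none of its violations is.

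*Step 3.* Choose an $A$-sum $U$ of violations with as many summands as possible, subject to the condition that the $A$-sum of $U$ and any number of copies of $H$ is in $D$. The empty sum qualifies. A maximum exists, since there are finitely many violations up to $A$-copies and each can occur fewer than $d$ times.

Let $U'$ be an $A$-sum of $U$ and $d$ copies of $H$, sharing no value outside $A$ with $H$. Put $H^*=U'\cup H$ and $A^*=A\cup\operatorname{val}(U')$. Then $H^*$ is $A^*$-repeatable. A violation of $H^*$ with respect to $A^*$ is an $A$-sum of $U$, a violation of $H$, and $d$ copies of $H$. It is bad by the maximality of $U$, since $d$ copies suffice to witness badness. Thus $H^*$ and $A^*\cap\operatorname{val}(H^*)$ are as required. ∎

### 3.3 Proof of Theorem 3.3

(1) The argument generalizes the construction of many maximal triangle-free graphs described in [1]. Let $A$ and $G$ witness that $D$ is not acyclic. There are finitely many small relations up to $A$-copies. Among the small $A$-bad relations mapping to $G$, choose $F$ minimal in the preorder $\to_A$, with as few tuples as possible in its equivalence class. The image of an $A$-endomorphism of $F$ is in the same class, so every such endomorphism is an automorphism.

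The relation $F$ is not an $A$-forest. Take a cycle in its incidence graph, a value $v$ on the cycle, and the two tuples $t_1,t_2$ next to $v$ on it. Replace every value $u\notin A$ by new values $u_1,\dots,u_n$. For $t\in F$, let $t^{ij}$ result from replacing $v$ by $v_i$ and every other $u\notin A$ by $u_j$. For $g:\{1,\dots,n\}^2\to\{1,2\}$ put
$$S_g=\{t^{ij}\mid 1\le i,j\le n,\ t\in F\setminus\{t_{g(i,j)}\}\}.$$
Both $t_1$ and $t_2$ contain $v$ and another value outside $A$. Hence $t_{g(i,j)}^{ij}\notin S_g$.

Erasing indices gives $\pi:S_g\to_A F$. Suppose that $S_g$ is $A$-bad. It then has a small $A$-bad subrelation, so the minimality of $F$ gives $h:F\to_A S_g$. Since $\pi h$ is an automorphism, we may assume that it is the identity. Then $h(v)=v_i$ for some $i$. Following the rest of the cycle from $t_1$ to $t_2$, we see that all its other values receive the same index $j$. Thus both $t_1^{ij}$ and $t_2^{ij}$ lie in $S_g$, a contradiction.

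Consequently $(S_g)^A\in D$ for all $g$. If $g\ne g'$, then $S_g\cup S_{g'}$ contains an $A$-copy of $F$, so the two blow-ups are incompatible. We have found $2^{n^2}$ pairwise incompatible members on $O(n)$ values.

(2) Take $H,A,a,b$ from Lemma 3.5 and form an $A$-sum of $n$ copies of $H$. Permuting the $n$ copies of $b$ gives $n!$ members of $D$ on $O(n)$ values. They are pairwise incompatible, by Lemma 3.5(2) with $B=\operatorname{val}(H)\setminus\{b\}$.

(3) We use the idea behind finite duality for trees [19]. Let $G\in D$ and choose $A$ by Lemma 3.4. After renaming, $A=\{1,\dots,|A|\}$. A *rooted tree* is a small relation whose incidence graph is a tree, with a distinguished value outside $A$. We also admit the empty relation with a root. We identify rooted trees that are $A$-copies of each other.

Give each $a\in A$ the unique colour $a$. Colour each $v\notin A$ by the set of rooted trees that have an $A$-homomorphism to $G$ sending the root to $v$. Let $C$ be this palette and $P$ the set of patterns of $G$. Only finitely many pairs $(C,P)$ arise as $G$ varies. It remains to show that $G'\in D$ whenever all patterns of $G'$ under a $C$-colouring $c'$ lie in $P$. After renaming, a value of $G'$ lies in $A$ exactly when its colour is unique, and then it equals its colour.

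We claim that a rooted tree mapping to $G'$ with its root at $v'\in\operatorname{val}(G')\setminus A$ belongs to $c'(v')$. Note that $c'(v')$ is the colour of some value $v$ of $G$. We argue by induction on the number of tuples, the empty tree being trivial.

If the root has degree at least two, each branch belongs to $c'(v')$ by induction. So each branch maps to $G$ at $v$, and these maps combine. Suppose instead that the root lies in a single tuple $t$. Its image $t'\in G'$ has the pattern of some $t''\in G$. By induction, the subtrees hanging from the other values of $t$ map to $G$ at the corresponding values of $t''$. Together with $t\mapsto t''$, this maps the tree to $G$ with its root at a value of colour $c'(v')$. The claim follows.

A tuple with all values in $A$ is determined by its pattern. Treating components separately, we conclude that every small $A$-forest mapping to $G'$ also maps to $G$. If $G'$ were bad, acyclicity would therefore make $G$ $A$-bad. Hence $G'\in D$, and $D$ is colourable.

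Finally, a maximal member on $N$ values is determined by a pair $(C_i,P_i)$ and a colouring of these values. So $\operatorname{Dim}_D(N)\le\sum_i|C_i|^N$. ∎

## 4 Colourable atoms give a dichotomy

Throughout this section, $\mathcal D$ is a fixed finite set of colourable atoms. We first derive a normal form and the decidability results, and then turn to model checking.

### 4.1 Templates and entailment

A *template* $\mathfrak A=(C,\alpha)$ consists of a palette and an $\mathcal{ML}$-formula that may also use literals "$x$ has colour $a$". An *$\mathfrak A$-witness* for $(K,T)$ is a $C$-colouring $c$ such that $K,c,w\models\alpha$ for every $w\in T$. Let $\|\mathfrak A\|$ be the class of pairs that have a witness.

**Lemma 4.1.** *From $\varphi\in\mathcal L(\mathcal D)$ one can compute finitely many templates with $\|\varphi\|=\bigcup_i\|\mathfrak A_i\|$.*

*Proof.* Literals need one colour. For an atom described by pairs $(C_i,P_i)$, let $\alpha_i$ say that every argument has its pattern in $P_i$. For $\sqcup$, join the two lists. For $\Diamond$ and $\Box$, prefix the operator to each $\alpha_i$.

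For $\wedge$ and $\vee$, choose templates $(C,\alpha)$ and $(C',\alpha')$ for the two subformulas. We need a pair of colourings under which every state of the team satisfies $\alpha\wedge\alpha'$, respectively $\alpha\vee\alpha'$. A pair of colourings is the same as one colouring by a palette $E\subseteq C\times C'$ in which each unique colour of $C$ or $C'$ occurs in at most one pair. The pairs with a unique component are declared unique. We take one template for each such $E$. ∎

Let $\mathfrak A=(C,\alpha)$ and $\mathfrak B=(C',\beta)$. A map $g:C\to C'$ is *admissible* if the preimage of each unique colour is empty or consists of one unique colour. It is a *morphism* $\mathfrak A\to\mathfrak B$ if, in addition, $K,c,w\models\alpha$ always implies $K,g\circ c,w\models\beta$. Morphisms compose, and the existence of a morphism gives $\|\mathfrak A\|\subseteq\|\mathfrak B\|$.

Being a morphism is decidable. Indeed, the usual selection of successors shrinks a counterexample to a tree of computably bounded size, keeping values and colours.

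Fix distinct values $v_a$ for the unique colours $a$ of $\mathfrak A$, and call all other values *ordinary*. A $C$-colouring is *anchored* if $c(v_a)=a$ for every unique $a$.

**Lemma 4.2.** *Let $\mathfrak A,\mathfrak B_1,\dots,\mathfrak B_n$ be templates. Some pair $(K_0,T_0)$ has an anchored $\mathfrak A$-witness and the following property. For every $\mathfrak B_j$-witness $c'$ for $(K_0,T_0)$, there is a morphism $g:\mathfrak A\to\mathfrak B_j$ with $g(a)=c'(v_a)$ for all unique $a$.*

*Proof.* For every $j$ and every admissible map $g$ into the palette of $\mathfrak B_j$ that is not a morphism, choose a counterexample $(K_g,c_g,w_g)$. Let $m\ge2$ bound the sizes of all palettes and the number of values in each $K_g$. Give each non-unique colour of $\mathfrak A$ its own pool of $m^2$ ordinary values. The pool of a unique colour $a$ is $\{v_a\}$.

Let $K_0$ be the disjoint union of all models obtained from some $K_g$ by injectively renaming each value $v$ into the pool of $c_g(v)$. Let $T_0$ consist of the copies of the states $w_g$. Colouring every pool by its own colour gives an anchored $\mathfrak A$-witness.

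Given $c'$, put $g(a)=c'(v_a)$ for unique $a$. For other $a$, let $g(a)$ be a colour that $c'$ takes at least $m$ times on the pool of $a$. This map is admissible, as $m\ge2$. If it were not a morphism, $K_0$ would contain a copy of $K_g$ on which $c'$ corresponds to $g\circ c_g$. The copy of $w_g$ would then show that $c'$ is not a witness. ∎

**Theorem 4.3.** *For a finite set $\mathcal D$ of colourable atoms, entailment in $\mathcal L(\mathcal D)$ is decidable. So is the question whether $\dim(\varphi)\le k$, given $\varphi$ and $k$.*

*Proof.* By Lemma 4.2, $\|\mathfrak A\|\subseteq\bigcup_j\|\mathfrak B_j\|$ holds iff $\mathfrak A$ has a morphism to some $\mathfrak B_j$. With Lemma 4.1 this decides entailment.

For the second claim we use the criterion of Berge and Duchet [4]. Let $\mathcal K$ consist of the pairs $(K,T)$ having subteams $T_0,\dots,T_k$ that satisfy $\varphi$, with each state of $T$ missing from at most one of them. Then $\dim(\varphi)\le k$ iff $\mathcal K\subseteq\|\varphi\|$. Indeed, any $k$ states of such a team lie in a common $T_i$. Conversely, a minimal falsifying team with more than $k$ states belongs to $\mathcal K$, as we see by deleting $k+1$ different states, one for each $T_i$.

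The class $\mathcal K$ is given by a computable list of templates. Combine $k+1$ colourings as in Lemma 4.1, and require at least $k$ of the corresponding formulas to hold. So the inclusion is decidable. ∎

### 4.2 Model checking

Let $\mathrm{Anc}(\mathfrak A)$ be the problem whether a given $(K,T)$ has an anchored $\mathfrak A$-witness.

**Lemma 4.4.** *For every template $\mathfrak A=(C,\alpha)$, the problem $\mathrm{Anc}(\mathfrak A)$ is in P or NP-complete.*

*Proof.* Membership in NP is clear. Let $C_0$ be the set of non-unique colours, and fix a prime $p>|C_0|$. If $K$ has ordinary values $u_1,\dots,u_n$ with $n\ge1$, the anchored witnesses for $(K,T)$ restrict to a relation $\rho(K,T)\subseteq C_0^n$. Let $\Gamma$ be the set of all these relations.

*Case 1: no cyclic operation of arity $p$ preserves all of $\Gamma$.* There are finitely many operations of that arity, so the same holds for a finite $\Gamma_0\subseteq\Gamma$. By Proposition 2.5, $\mathrm{CSP}(\Gamma_0)$ is NP-complete. We reduce it to $\mathrm{Anc}(\mathfrak A)$.

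Let $m$ bound the arities in $\Gamma_0$. Give each variable a pool of $m|C_0|$ ordinary values. For each constraint $\rho(K,T)(X_1,\dots,X_n)$, take all copies of $(K,T)$ in which the $u_i$ are renamed injectively into the pools of the respective $X_i$. Form the disjoint union of all these pairs. A solution gives a witness that is constant on pools. A witness gives a solution by choosing, for each variable, a colour occurring at least $m$ times in its pool.

*Case 2: a cyclic operation $f$ of arity $p$ preserves all of $\Gamma$.* Since $\Gamma$ is infinite, Proposition 2.5 does not apply directly. We replace $\Gamma$ by finitely many relations on a larger set.

The *type* $\lambda$ of a state records its proposition symbols, the equalities between its attributes, and which attributes take which values $v_a$. A *letter* is a type together with a tuple $\bar a$ of colours from $C_0$, one for each distinct ordinary value of the state. There are finitely many letters.

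We describe forests of states by terms. The term $0$ is the empty forest. For a letter $\ell$, the term $\ell(s,t)$ consists of the forest $t$ and one further tree, whose root carries $\ell$ and has the roots of $s$ as its successors. A term describes a model with an anchored colouring, in which different states share no ordinary value. Let $Y$ be the set of terms all of whose roots satisfy $\alpha$.

If $p$ terms differ only in their colours, we can apply $f$ to them coordinatewise. For sets of terms $S_1,\dots,S_p$, let $f[S_1,\dots,S_p]$ be the set of all results of such applications. The case assumption gives $f[Y,\dots,Y]\subseteq Y$.

Call a set of terms *closed* if it is an intersection of sets $\{t\mid E[t]\in Y\}$, where $E$ is a term with one hole. The empty intersection is allowed. In particular, $Y$ is closed. Let $k$ be the modal depth of $\alpha$, and regard letters as state labels. Whether $E[t]\in Y$ depends on $t$ only through the set of $k$-bisimulation types of its roots, that is, through its team $k$-bisimulation class in the sense of [15]. Hence the family $Q$ of closed sets is finite.

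Write $\overline S$ for the least closed superset of $S$. If $S$ is closed, then so are $\{s\mid\ell(s,t)\in S\}$ and $\{t\mid\ell(s,t)\in S\}$. Closing one argument at a time, we obtain
$$\ell(S',S'')\subseteq S\quad\Longrightarrow\quad\ell(\overline{S'},\overline{S''})\subseteq S\qquad\text{for closed }S.\tag{$*$}$$

On the disjoint union of $C_0$ and $Q$, consider the relations
$$\mathrm{Leaf}=\{S\in Q\mid 0\in S\},\qquad \mathrm{Top}=\{S\in Q\mid S\subseteq Y\},$$
$$\Delta_\lambda=\{(\bar a,S',S'',S)\mid S',S'',S\in Q,\ (\lambda,\bar a)(S',S'')\subseteq S\}.$$
Extend $f$ to $Q$ by $f(S_1,\dots,S_p)=\overline{f[S_1,\dots,S_p]}$. Give it one fixed value on all tuples that mix $C_0$ and $Q$. The extension is cyclic, and it preserves Leaf and Top. Given $p$ tuples $(\bar a_i,S'_i,S''_i,S_i)\in\Delta_\lambda$, we have
$$(\lambda,f(\bar a_1,\dots,\bar a_p))\bigl(f[S'_1,\dots,S'_p],\,f[S''_1,\dots,S''_p]\bigr)\subseteq f[S_1,\dots,S_p].$$
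By $(*)$, the extension preserves $\Delta_\lambda$ as well. So the CSP of these finitely many relations is in P.

It remains to reduce $\mathrm{Anc}(\mathfrak A)$ to this CSP. Unravel $(K,T)$ to depth $k$, which takes polynomial time, and write the result as a term with unspecified colours. Use one colour variable for each ordinary value of $K$, shared by all its occurrences. Use one set variable for each occurrence of a subterm. Impose Leaf at each $0$, the appropriate $\Delta_\lambda$ at each other subterm, and Top at the whole term.

In a solution, each coloured subterm belongs to its assigned set, by induction. So the whole term is in $Y$, and the colours form an anchored witness. Conversely, given an anchored witness, assign $\overline{\{t\}}$ to each coloured subterm $t$. This is a solution by $(*)$ and because $Y$ is closed. ∎

**Theorem 4.5.** *If all atoms of $\mathcal D$ are colourable, then $\mathrm{MC}(\varphi)$ is in P or NP-complete for every $\varphi\in\mathcal L(\mathcal D)$.*

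*Proof.* Write $\|\varphi\|=\bigcup_i\|\mathfrak A_i\|$. This shows that $\mathrm{MC}(\varphi)$ is in NP. If a template has a morphism to another one on the list, delete it. If it has a non-surjective morphism $g$ to itself, restrict its palette to the image of $g$. Neither step changes the union. When no step applies, there are no morphisms between different templates, and every morphism from a template to itself is a permutation.

Suppose that every $\mathrm{Anc}(\mathfrak A_i)$ is in P. Then so is $\mathrm{MC}(\varphi)$: for each $i$, try the polynomially many choices of the input values that receive unique colours, and rename accordingly.

Otherwise some $\mathrm{Anc}(\mathfrak A_i)$ is NP-complete, by Lemma 4.4. Take $(K_0,T_0)$ from Lemma 4.2 for $\mathfrak A_i$ and the whole list. Given $(K,T)$, form its disjoint union with $(K_0,T_0)$, renamed so that they share no ordinary value. If $(K,T)$ has an anchored witness, the union satisfies $\varphi$.

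Conversely, let $c'$ be an $\mathfrak A_j$-witness for the union. Lemma 4.2 gives a morphism $g:\mathfrak A_i\to\mathfrak A_j$ with $g(a)=c'(v_a)$. Hence $j=i$ and $g$ is a permutation. Its inverse is a power of $g$, and so a morphism. Then $g^{-1}\circ c'$ is an anchored witness for $(K,T)$. Thus $\mathrm{MC}(\varphi)$ is NP-hard. ∎

## 5 Atoms that are not free

In this section we prove the opposite half of the classification and combine the two halves.

**Theorem 5.1.** *Suppose that $D$ is not free and $\dim(D)\le d<\infty$, where $d\ge2$.*

1. *Every nontrivial language in NP is polynomial-time equivalent to $\mathrm{MC}(\varphi)$ for some $\varphi\in\mathcal L(\{D\})$ without modal operators.*
2. *Entailment between such formulas is undecidable. Moreover, no algorithm distinguishes those with $\dim(\varphi)\le d$ from those with $\dim(\varphi)=\infty$.*

The proof describes computations on rectangles. Downward closure forces us to admit incomplete rectangles, and the main point is to keep them from adding any complexity.

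### 5.1 Matchings and rectangles

**Lemma 5.2.** *Under the assumptions of Theorem 5.1, there is a conjunction of atoms $\delta(x,y)$, with auxiliary attributes, such that*

1. *$\dim(\delta)\le d$ and $\mathrm{MC}(\delta)$ is in P;*
2. *$\delta(x,y)$ entails ${=}(x,y)$;*
3. *if the pairs $(w(x),w(y))$ in a team have distinct entries and are pairwise equal or disjoint, then the auxiliary attributes can be given values that make $\delta$ true.*

*Proof.* Take $H,A,a,b$ from Lemma 3.5. Use an attribute $z_v$ for each $v\in\operatorname{val}(H)$, with $z_a=x$ and $z_b=y$. Turn the tuples of $H$ into arguments $t_1,\dots,t_n$ by writing $z_v$ for each value $v$, and $\bot,\top$ for the Boolean entries. Put
$$\delta(x,y):=D(t_1;\dots;t_n)\wedge\bigwedge_{v\in A}{=}(z_v)\wedge\bigwedge_{u\ne v}(z_u\mid z_v).$$
Claim (1) is immediate. Under the last two groups of conjuncts, two states agreeing on $x$ but not on $y$ contribute a renamed $B$-sum as in Lemma 3.5(2). This proves (2). For (3), give each $z_v$ with $v\in A$ one new value, and give each other auxiliary attribute a new value for each pair. The result is a renamed $A$-sum of copies of $H$. ∎

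Let $u$ be a word of length $n$ over $\{0,1,\#\}$, and let $q\ge1$. The *rectangle* $(u,q)$ has positions $(i,j)$ with $0\le i\le n+1$ and $0\le j\le q$. Each position has a *mark* with two components. The horizontal component is the letter in position $i$ of $\triangleright u\triangleleft$. The vertical component is *bottom* if $j=0$, *top* if $j=q$, and *middle* otherwise. A *tiling* assigns symbols from a finite set $\Sigma$ to the positions, so that the marks and symbols on each unit square form one of a given set of allowed windows.

Let $L\subseteq\{0,1\}^*$ be in NP. We use the Cook–Levin construction in the following form. There are a set $\Sigma$, allowed windows, and a polynomial-time map $\omega\mapsto(u_\omega,q_\omega)$, with $u_\omega\in\omega\#^*$ and $q_\omega$ in unary, such that
$$(u,q)\text{ has no tiling}\iff(u,q)=(u_\omega,q_\omega)\text{ for some }\omega\notin L.\tag{$**$}$$

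To obtain this, take a nondeterministic one-tape machine that stays between the endmarkers and never halts. It first checks deterministically that the input is a word $\omega$ with a prescribed polynomial amount of padding, and loops if not. It then guesses a certificate and verifies it by full sweeps of the tape, in a time independent of the certificate. If verification fails, it visits a state *no* once, at step $q_\omega$. In either case it then loops. The tilings encode the runs of $q$ steps that do not end in *no*. Windows of size $2\times2$ suffice when each symbol also records the adjacent entries of the computation table. The construction is effective in a clocked machine for $L$.

### 5.2 Describing rectangles by teams

We will use $m$ *layers*, where $m$ depends only on $\Sigma$ and is fixed below. A *label* consists of a layer, a parity $\pi\in\mathbb Z_2^2$, and four marks $\mu_\varepsilon$, $\varepsilon\in\{0,1\}^2$, that occur on a unit square of some rectangle. We require $\pi=(0,0)$ when $\mu_{00}$ is the *origin mark* $(\triangleright,\textit{bottom})$. We use a proposition symbol for each label, and attributes $x_e$ for $e\in\mathbb Z_2^2$.

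A *point* is a pair in $\mathbb Z_2^2\times\mathbb N$. A state $w$ of parity $\pi$ has the four *corners*
$$w_\varepsilon=(\pi+\varepsilon,\ w(x_{\pi+\varepsilon})),$$
and gives $w_\varepsilon$ the mark $\mu_\varepsilon$. We call $w_{10}$ a right neighbour of $w_{00}$, and $w_{11}$ a right neighbour of $w_{01}$. Left, upper and lower neighbours are defined likewise.

Let $\sigma$ be the conjunction of the following conditions.

- Every state has exactly one label.
- Every point receives at most one mark. For each $e$ and each mark, use ${=}(x_e,\theta)$, where $\theta$ says that the corner of parity $e$ has this mark.
- At most one point has the origin mark. Use $\neg\theta\vee{=}(x_{00})$, where $\theta$ says that $\mu_{00}$ is the origin mark.
- For all $e,e'$ differing only in coordinate $i$, and each bit $b$, the formula $(\pi_i\ne b)\vee\delta(x_e,x_{e'})$ holds. Here $\pi_i\ne b$ is a disjunction of labels, and each occurrence of $\delta$ has its own auxiliary attributes.

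By Lemma 5.2(2), the last condition ensures that each point has at most one neighbour in each direction. Also, $\dim(\sigma)\le d$ and $\mathrm{MC}(\sigma)$ is in P.

The *standard team* $T(u,q)$ has one state for each unit square of $(u,q)$ and each layer. The parity of a state is that of its lower left position, and different positions have different values. By Lemma 5.2(3), we can choose the auxiliary values so that $T(u,q)\models\sigma$.

Next we express satisfiability of clauses. Suppose that there are Boolean variables $X(z,\gamma)$ for points $z$ and for $\gamma$ in a finite set. Let each label specify at most one clause in the variables at its corners, with no variable occurring twice. For teams satisfying $\sigma$, the clauses of the states are jointly satisfiable iff the team satisfies
$$\theta_{\rm none}\vee\bigvee_{e,\gamma}\bigl(\theta_{e,\gamma}\wedge{=}(x_e,\theta^+_{e,\gamma})\bigr).$$
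Here $\theta_{\rm none}$ says that the label specifies no clause. The formula $\theta_{e,\gamma}$ says that the clause contains the variable with index $\gamma$ at the corner of parity $e$, and $\theta^+_{e,\gamma}$ says that it does so positively. Indeed, splitting the team selects a literal from each clause, and the atoms say that no two selected literals are opposite.

We apply this first with one variable $X(z)$ per point. Call a point *initial* if its mark contains $\triangleright$ or *bottom*, and *final* if its mark is $(\triangleleft,\textit{top})$. Give each state of layer $\ell$ the Horn clause
$$X(w_{10})\wedge X(w_{01})\to X(w_{11}).$$
Omit premises at initial points, and replace a conclusion at a final point by falsity. Let $\eta_\ell$ express that these clauses are satisfiable.

We say that layer $\ell$ *contains* a rectangle if its positions can be identified with distinct points, preserving marks, so that each unit square forms the corners of a state of that layer.

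**Lemma 5.3.** *Let $T\models\sigma$. Then $T\not\models\eta_\ell$ iff layer $\ell$ contains a rectangle. The rectangle and its points are unique and independent of $\ell$. Any state with a corner in it lies on one of its unit squares.*

*Proof.* Inductively, call a point *reached* if it is $w_{11}$ for a state of layer $\ell$ whose corners $w_{10}$ and $w_{01}$ are each initial or reached. The clauses are unsatisfiable iff a final point is reached. This certainly happens if the layer contains a rectangle.

Conversely, let a final point $z$ be reached. Every reached point has a left and a lower neighbour, each initial or reached earlier. Moving left and then down from it gives the same point as moving down and then left. Horizontal moves preserve the vertical mark, and vertical moves preserve the horizontal mark.

Going left from $z$, we first meet an initial point after $n+1\ge1$ steps, and its horizontal mark is $\triangleright$. Going down, we first meet one after $q\ge1$ steps, and its vertical mark is *bottom*. Now use induction on $i+j$ for $i\le n$ and $j<q$. The point $i$ steps left and $j$ steps down from $z$ exists and is initial or reached. It inherits its marks from the top row and the right column, so it is not initial. It is therefore reached, and a state of layer $\ell$ supplies the square below it and to its left. These squares form a rectangle. Its points are distinct, since their distances to the marks $\triangleright$ and *bottom* determine their coordinates.

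The lower left point is the unique origin. Uniqueness of neighbours then determines the whole rectangle, independently of $\ell$.

Finally, suppose that a corner $w_\varepsilon$ is at position $(i,j)$. A left corner cannot have the mark $\triangleleft$, and a right corner cannot have the mark $\triangleright$. The same applies vertically. Hence $(i,j)-\varepsilon$ is the lower left position of a unit square. By uniqueness of neighbours, $w$ lies on this square. ∎

Our second system of clauses has variables $X(z,\gamma)$ with $\gamma\in\Sigma$. For a marked unit square, list the following clauses:

- $\bigvee_\gamma X(w_{00},\gamma)$, if $w_{00}$ has the origin mark;
- $X(w_{00},\gamma)\to\bigvee_{\gamma'}X(w_\varepsilon,\gamma')$, for each $\gamma$ and each $\varepsilon\ne00$;
- $\bigvee_\varepsilon\neg X(w_\varepsilon,\gamma_\varepsilon)$, for each disallowed window $(\gamma_\varepsilon)$ with these marks.

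Let $m$ bound the lengths of the lists. Give a state of layer $\ell$ the $\ell$-th clause on its list, if there is one. Let $\tau$ express that these clauses are satisfiable.

*Proof of Theorem 5.1.* Put
$$\varphi_L:=\sigma\wedge(\eta_1\sqcup\dots\sqcup\eta_m\sqcup\tau).$$
Suppose that $T$ satisfies $\sigma$ but no $\eta_\ell$. By Lemma 5.3, all layers contain the same rectangle $(u,q)$, so all its listed clauses are present. These are satisfiable iff $(u,q)$ has a tiling. Indeed, the first two kinds of clause force at least one true symbol at each point, and the third kind makes any selection of true symbols a tiling. The converse is clear.

The remaining states have no corner in the rectangle, and each of their clauses contains a negative literal. They are satisfied by making all variables outside the rectangle false. Hence $T\models\varphi_L$ iff $(u,q)$ has a tiling.

(1) By $(**)$, the map $\omega\mapsto T(u_\omega,q_\omega)$ reduces $L$ to $\mathrm{MC}(\varphi_L)$. For the reverse reduction, test $\sigma$ and the $m$ Horn systems in polynomial time. If this does not decide the instance, read off $(u,q)$ by walking from the origin. If it equals some $(u_\omega,q_\omega)$, output $\omega$. Otherwise the instance is positive. Instances whose answer has been determined are sent to a fixed member or non-member of $L$.

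(2) Given a Turing machine $M$, let $L$ consist of the words $\omega$ such that $M$ does not halt within $|\omega|$ steps on empty input. If $M$ never halts, then $\varphi_L$ is equivalent to $\sigma$, so $\dim(\varphi_L)\le d$.

If $M$ halts, then for all long $\omega$ the team $T(u_\omega,q_\omega)$ satisfies $\sigma$ and falsifies $\varphi_L$. It is a minimal falsifying team, since by Lemma 5.3 deleting a state of layer $\ell$ makes $\eta_\ell$ true. So $\sigma$ does not entail $\varphi_L$, and $\dim(\varphi_L)=\infty$. ∎

### 5.3 The classification

We can now prove the main result.

**Theorem 5.4.** *Let $\mathcal D$ be a finite set of atoms, each of finite lower dimension and of upper dimension $2^{o(N^2)}$. Exactly one of the following holds.*

**(A)** *Every $D\in\mathcal D$ has $\operatorname{Dim}_D(N)=2^{O(N)}$. For every $\varphi\in\mathcal L(\mathcal D)$, the problem $\mathrm{MC}(\varphi)$ is in P or NP-complete. Entailment is decidable, and so is the question whether $\dim(\varphi)\le k$, given $\varphi$ and $k$.*

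**(B)** *Some $D\in\mathcal D$ has $\operatorname{Dim}_D(N)=N^{\Omega(N)}$. Every nontrivial language in NP is polynomial-time equivalent to $\mathrm{MC}(\varphi)$ for some $\varphi\in\mathcal L(\mathcal D)$. Both decision problems in (A) are undecidable.*

*Proof.* By Theorem 3.3(1), all atoms in $\mathcal D$ are acyclic. If they are all free, (A) follows from Theorems 3.3(3), 4.3 and 4.5. Otherwise (B) follows from Theorems 3.3(2) and 5.1. The two growth conditions exclude each other. ∎

If P ≠ NP, some language in NP is neither in P nor NP-complete [18]. This gives the following consequence.

**Corollary 5.5.** *Assume P ≠ NP, and let $\mathcal D$ be as in Theorem 5.4. Then $\mathrm{MC}(\varphi)$ is in P or NP-complete for all $\varphi\in\mathcal L(\mathcal D)$ if and only if every atom of $\mathcal D$ has upper dimension $2^{O(N)}$.*

The assumption on lower dimension cannot be dropped from Theorem 5.4.

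**Example 5.6.** Let $i:\mathbb N\to\mathbb N$ be nondecreasing, with $2^{i(n)}\le\log n$ for large $n$. Let $D_i$ consist of the binary relations $G$ that have a graph homomorphism to the directed cycle of length $2^{i(n)}$, where $n=|\operatorname{val}(G)|$. This is an atom, since each of these cycles maps onto the shorter ones. A maximal member is determined by a partial map into one of the cycles. Hence $\operatorname{Dim}_{D_i}(N)=N^{o(N)}$.

A disjoint union of a cycle of length $2^j$ and a directed path, with $n$ values in total, is in $D_i$ iff $i(n)\le j$. So there are uncountably many atoms $D_i$, and some have undecidable membership problems. For these, neither (A) nor (B) holds.

Finally we answer the question from [2]. A formula is *$k$-coherent* if its truth in a team is equivalent to its truth in all subteams of size at most $k$. It is *coherent* if this holds for some $k$.

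**Corollary 5.7.** *For quantifier-free formulas of first-order dependence logic with equality, over the empty vocabulary, coherence is undecidable. So is $k$-coherence for each fixed $k\ge2$.*

*Proof.* Run the proof of Theorem 5.1(2) with $\delta(x,y):={=}(x,y)$ and $d=2$. Every atom then has a single argument tuple. We must remove $\sqcup$ and the proposition symbols.

Write $\varphi_L=\sigma\wedge(\chi_1\sqcup\dots\sqcup\chi_n)$. Take new symbols $s_0,\dots,s_n$, and let $\kappa$ say that exactly one holds at each state. Let $\gamma$ be the disjunction, by $\vee$, of $n-1$ copies of $\bigwedge_i{=}(s_i)$, where ${=}(s_i)$ says that the truth value of $s_i$ is constant. This is the counting formula from Huuskonen's argument in [15]. Put
$$\chi:=(\neg s_0\wedge\gamma)\vee\bigwedge_{i=1}^n\bigl((s_0\wedge\chi_i)\vee{=}(s_i)\vee(\neg s_0\wedge\neg s_i)\bigr).$$

Assume $\kappa$. The $i$-th conjunct holds in a team iff the team has no $s_i$-state or its $s_0$-states satisfy $\chi_i$. The first disjunct can remove any $n-1$ of the kinds $s_1,\dots,s_n$, but no $s_0$-state. Hence $\chi$ holds iff one of these $n$ kinds is absent or the $s_0$-states satisfy some $\chi_i$.

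Consider $\kappa\wedge(\neg s_0\vee\sigma)\wedge\chi$. If $M$ never halts, the last conjunct is redundant and the lower dimension is at most 2. If $M$ halts, make $s_0$ true on the minimal falsifying teams found before, and add one state of each other kind. This gives arbitrarily large minimal falsifying teams.

Next, replace each propositional formula $\theta$ inside an atom by a new symbol, with a conjunct making that symbol equivalent to $\theta$. Introduce variables $o,o'$ and a variable $y_p$ for every symbol $p$, and add
$${=}(o)\wedge{=}(o')\wedge o\ne o'\wedge\bigwedge_p(y_p=o\vee y_p=o').$$
Write $y_p$ for $p$ inside atoms, and $y_p=o$ for $p$ elsewhere. All added conjuncts are 2-coherent. So on finite teams the result is 2-coherent if $M$ never halts, and incoherent otherwise. For quantifier-free formulas, $k$-coherence on finite structures is equivalent to $k$-coherence [2, Theorem 16]. ∎

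## 6 Summary

We classified the modal team logics $\mathcal L(\mathcal D)$ given by finitely many atoms of finite lower dimension and upper dimension $2^{o(N^2)}$. At most exponential upper dimension yields a P versus NP-complete dichotomy for fixed formulas, and decidable entailment. Any faster growth in this range is already $N^{\Omega(N)}$. It yields every nontrivial degree in NP, and undecidable entailment. The same construction showed that coherence is undecidable for quantifier-free dependence logic.

Theorem 5.1 needs no bound on upper dimension. Hence the only atoms of finite lower dimension left unclassified are those that are free but not acyclic, such as triangle-freeness. Do their logics have a dichotomy? Our proof of case (B) also uses the basic atoms and applies $D$ to several arguments at once. We leave open whether the classification holds without these features.

## References

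[1] Balogh, J. and Š. Petříčková, *The number of the maximal triangle-free graphs*, Bull. London Math. Soc. **46** (2014), pp. 1003–1006.

[2] Barlag, T., N. Fröhlich, M. Hannula, P. G. Kolaitis, J. Kontinen, A. Meier and J. Väänänen, *Aspects of coherence in dependence logic*, arXiv:2605.31269 (2026).

[3] Barto, L. and M. Kozik, *Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem*, Log. Methods Comput. Sci. **8**(1) (2012).

[4] Berge, C. and P. Duchet, *A generalization of Gilmore's theorem*, in: *Recent Advances in Graph Theory*, Academia, Prague, 1975, pp. 49–55.

[5] Bodirsky, M. and A. Mottet, *A dichotomy for first-order reducts of unary structures*, Log. Methods Comput. Sci. **14**(2) (2018).

[6] Bulatov, A., *A dichotomy theorem for nonuniform CSPs*, in: *FOCS*, 2017, pp. 319–330.

[7] Bulatov, A., X. Gong, B. Khoussainov and X. Wang, *Automatic constraint satisfaction problem*, arXiv:2604.19266 (2026).

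[8] Bulatov, A., P. Jeavons and A. Krokhin, *Classifying the complexity of constraints using finite algebras*, SIAM J. Comput. **34** (2005), pp. 720–742.

[9] Cherlin, G., S. Shelah and N. Shi, *Universal graphs with forbidden subgraphs and algebraic closure*, Adv. Appl. Math. **22** (1999), pp. 454–491.

[10] Conway, J. H., "Regular Algebra and Finite Machines," Chapman and Hall, 1971.

[11] Durand, A., J. Kontinen, N. de Rugy-Altherre and J. Väänänen, *Tractability frontier of data complexity in team semantics*, arXiv:1503.01144 (2015).

[12] Erdős, P. and R. Rado, *Intersection theorems for systems of sets*, J. London Math. Soc. **35** (1960), pp. 85–90.

[13] Feder, T. and M. Y. Vardi, *The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory*, SIAM J. Comput. **28** (1998), pp. 57–104.

[14] Fröhlich, N., P. G. Kolaitis and A. Meier, *Disjunctions of two dependence atoms*, arXiv:2508.16146 (2025).

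[15] Hella, L., K. Luosto, K. Sano and J. Virtema, *The expressive power of modal dependence logic*, in: *Advances in Modal Logic* **10**, 2014. arXiv:1406.6266.

[16] Hella, L., K. Luosto and J. Väänänen, *Dimension in team semantics*, arXiv:2304.03354 (2023).

[17] Kontinen, Jarmo, *Coherence and computational complexity of quantifier-free dependence logic formulas*, Studia Logica **101** (2013), pp. 267–291.

[18] Ladner, R. E., *On the structure of polynomial time reducibility*, J. ACM **22** (1975), pp. 155–171.

[19] Nešetřil, J. and C. Tardif, *Duality theorems for finite structures (characterising gaps and good characterisations)*, J. Combin. Theory Ser. B **80** (2000), pp. 80–97.

[20] Väänänen, J., *Modal dependence logic*, in: *New Perspectives on Games and Interaction*, Texts in Logic and Games **4**, 2008, pp. 237–254.

[21] Zhuk, D., *A proof of the CSP dichotomy conjecture*, J. ACM **67**(5) (2020), article 30.
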